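# A decidable class of security protocols with global state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key-management devices and trusted third parties keep a database that concurrent sessions read, lock and overwrite. The calculus of Kremer and Künnemann describes such systems faithfully, but its verification problem is undecidable and its tools may diverge.

We prove that secrecy, correspondence and absence of replays are decidable for a syntactic class of its processes. There is no bound on sessions, fresh names, memory cells, updates or attacker messages. The processes use standard primitives over a public channel and meet four conditions: unifiable terms have equal types, name generation is stratified, a cell stores only data tied to its key, and a critical section is sequential, unnested and handles only data tied to its lock. Dropping any one condition makes secrecy undecidable. The class contains a model of PKCS#11 key generation, wrapping, encryption and attribute changes under every finite policy, with or without locks. The proof rests on a general theorem: reachability is 3EXPTIME-complete for set rewriting over infinitely many atoms when each rule may test any facts, positively or negatively, but modifies only facts that all have the same atoms.

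## 1 Introduction

Automated tools now routinely analyze protocols with mutable state. Some abstract the state into Horn clauses [ARR11, Möd10, CCT18] and may report false attacks. Kremer and Künnemann [KK14] instead extend the applied pi calculus with a store and locks, and translate it for the tamarin prover. This approach, continued in [CJKK22], makes no abstraction, but the proof search need not terminate.

No stateless fragment explains when the underlying problem can be solved, and the standard example shows why. A PKCS#11 token holds arbitrarily many keys. Each key handle has attributes that may change arbitrarily often, and any key may be encrypted under any other if the attributes allow it at that moment. The attacker thus builds an unbounded graph of ciphertexts whose shape depends on the timing of unboundedly many updates. The decision procedure of Delaune, Kremer and Steel [DKS08] bounds the number of fresh keys and handles.

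**Our contributions.** We define *local* protocols by four syntactic conditions (Definition 1) on a fragment of the calculus of [KK14] with standard primitives and a public channel. Two conditions concern messages and names, and are of a kind already needed without state. The other two concern cells and locks. We prove the following.

- Secrecy, correspondence and absence of replays are decidable for local protocols, in elementary time (Theorem 2). The attacker is untyped and all interleavings are considered, so race conditions are found.
- Secrecy is undecidable if any one of the four conditions is removed (Theorem 3).
- Reachability in *single-site* set rewriting is 3EXPTIME-complete (Theorem 1). This is the core of the decision procedure.

As applications, we decide key secrecy for the PKCS#11 commands of Example 1 under every finite policy. We also decide safety for mono-operational protection systems that can test for the absence of rights.

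The main idea is that, in a single-site system, a state change that is possible once can be made possible for ever, by keeping frozen copies of the objects that enabled it. Cycles of changes can then be repeated at will. Up to such repetition, a tuple of names has only finitely many histories, and these can be computed by a least fixed point.

**Related work.** Secrecy with unboundedly many nonces is undecidable even for stateless protocols with bounded messages [DLMS04]. The decidable classes of Fröschle [Frö15], Chrétien et al. [CCD15] and Cortier et al. [CDS21] use typing and acyclicity, but have no shared mutable store. They are incomparable with ours. The depth-bounded protocols of D'Osualdo et al. [DOT17, DS20] allow stateful principals. They exclude unbounded chains of secret keys encrypted under one another, which is what a wrap command produces.

For PKCS#11, Fröschle and Steel [FS09] treat unbounded fresh data for a class of *complete* policies, by abstraction to fixed attributes. Recent analyses in tamarin rely on carefully written auxiliary lemmas [BGGL25]. We know of no earlier decision procedure for arbitrary finite policies with mutable attributes and unboundedly many keys.

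Single-site rewriting extends immediate observation [ERW19, BGK+24] from states of individual agents to mutable relations of any arity. Our proofs borrow several ideas:

- Duplicating a participant is the copycat argument of [EGM16, ERW19].
- Justifying a step by an independent subexecution resembles the unfolding trees of [GMW24].
- Gluing along finite interfaces is familiar from Datalog [LMSS93] and from amalgamation [BST13].
- The reduction to well-typed attacks (Lemma 4) adapts [CCD14] and its stateful counterpart [HM18]. We include a proof because our calculus differs.

## 2 Preliminaries

**Terms.** Terms are built from variables, public names and fresh names. The *constructors* are pairing, senc, aenc, sign, pk, and finitely many free symbols such as hash functions. The *destructors* are defined by

$$\mathsf{fst}\langle x,y\rangle=x,\qquad \mathsf{snd}\langle x,y\rangle=y,\qquad \mathsf{sdec}(\mathsf{senc}(x,y),y)=x,$$
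$$\mathsf{adec}(\mathsf{aenc}(x,\mathsf{pk}(y)),y)=x,\qquad \mathsf{getmsg}(\mathsf{sign}(x,y))=x.$$

A *message* is a ground term in normal form. Tuples are nested pairs.

**Deduction.** A message is *deducible* from a set $O$ if it can be obtained from $O$ and from names not generated by the protocol, by applying function symbols and normalizing. We use the standard subterm property [RT03, AC06]. If $O\cup\{t\}$ consists of constructor terms and $t$ is deducible from $O$, then $t$ can be derived within the subterms of $O\cup\{t\}$, using constructors and the five decompositions above.

**Types.** A *type* is a constructor term over finitely many *base types*. A *typing* gives a type to each variable and a base type to each name of a process. It extends homomorphically to terms. It places no restriction on executions.

## 3 A cryptographic pi calculus with local state

### 3.1 Syntax and semantics

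Processes are given by the following grammar.

```
P,Q ::= 0  |  P|Q  |  !P  |  νn; P  |  out(N); P  |  in(N); P
     |  if M=N then P else Q  |  event F; P
     |  insert M,N; P  |  delete M; P
     |  lookup M1,…,Mr as x1,…,xr in P else Q
     |  lock M; P  |  unlock M; P
```

Terms in processes contain only constructors, and the second argument of aenc has the form $\mathsf{pk}(t)$. Each name and variable is bound at most once, and free names are public. Compared with [KK14], we omit private channels and embedded rewrite rules. We allow a lookup to read several cells at once; their construct is the case $r=1$.

The semantics is that of [KK14]. A configuration has a multiset of processes, a set of past outputs, a store mapping messages to messages, and a set of held locks. The last three are initially empty.

- $\nu n$ generates a name that has not occurred before.
- An input accepts any deducible instance of its pattern.
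- Insert and delete define and undefine a cell.
- A lookup binds the stored values, or takes its else branch if some cell is undefined.
- A lock waits until its term is not held and then acquires it. An unlock releases it.

The trace records the events. The attacker may add a step $\mathsf K(t)$ whenever $t$ is deducible. In [KK14] inputs and outputs also carry $\mathsf K$-labels of deducible terms, which makes no difference to the properties below.

**Example 1.** We model a PKCS#11 token. Public names $a,b$ stand for valuations of all the attributes of a handle. The macro `read` is one lookup of the cells `<'att',h>` and `<'key',h>` of each listed handle.

```
New(a)      = νh; νk; event NewKey(h,k,a);
              insert <'key',h>,k; insert <'att',h>,a; out(h)

Set(a,b)    = in(h); lock <'att',h>;
              lookup <'att',h> as x in
                (if x=a then (insert <'att',h>,b; unlock <'att',h>)
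                 else unlock <'att',h>)
              else unlock <'att',h>

Enc(a)      = in(<h,m>); read h as x,k in
              if x=a then out(senc(m,k))

Dec(a)      = in(<h,senc(m,y)>); read h as x,k in
              if <x,k>=<a,y> then out(m)

Wrap(a,b)   = in(<h,h'>); read h,h' as x,k,x',k' in
              if <x,x'>=<a,b> then out(senc(k',k))

Unwrap(a,b) = in(<h,senc(m,y)>); read h as x,k in
              if <x,k>=<a,y> then
              νh'; insert <'key',h'>,m; insert <'att',h'>,b; out(h')
```

A *policy* is any finite set of these commands. The token is the parallel composition of their replications.

### 3.2 Local protocols

We divide the positions of the syntax tree into regions. The *set-up* consists of the positions with no replication strictly above them. Names bound there are *global*. A *protocol* is a closed process whose set-up binds no variable. A *datum* is a variable or a non-global bound name.

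For any other position $p$, consider the path from the nearest replication strictly above $p$ down to $p$, excluding $p$. If it contains no $\nu$ and no lock, $p$ is *anonymous*. Otherwise the first $\nu$ or lock on it is the *head* of $p$. The positions with a given head form a *session* if the head is a $\nu$, and a *critical section* if it is a lock.

The *names of a session* are those bound at its head or inside it. Its *parameters* are the data free in the subprocess at its head, together with the variables bound inside the session.

The *critical terms* of a protocol are the following, where key, cell, lock and the event symbols are treated as new constructors:

- its subterms that are neither variables nor pairs, and its events;
- $\mathsf{key}(M)$ for each key $M$ of an insert, delete or lookup;
- $\mathsf{cell}(M,N)$ for each insert, and $\mathsf{cell}(M_i,x_i)$ for each lookup;
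- $\mathsf{lock}(M)$ for each lock and unlock.

**Definition 1 (Local protocol).** A protocol with a typing is *local* if the following hold.

- **(T) Typing.** Critical terms that are unifiable, after renaming their variables apart, have the same type. So do the two sides of each test.
- **(S) Stratification.** There is a strict order on base types such that, in each session, every base type in the type of a parameter is below the type of every name of the session.
- **(C) Cells.** For each `insert M,N`, either every datum of $N$ occurs in $M$, or the insert lies in a session one of whose names occurs in $M$.
- **(L) Locks.** Every lock is at an anonymous position, and every unlock lies in a critical section. A critical section with head `lock M` contains no parallel composition, replication or $\nu$. Its unlocks have the form `unlock M; 0`. Each datum in it occurs in $M$ or is bound by one of its lookups.

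Keys may contain several names, so the store can hold arbitrary mutable relations. Outside critical sections, a process may read and write any number of unrelated cells.

**Example 2.** Every token of Example 1 is local. Give $h,h'$ the type *handle*, give $k,k',m,y$ the type *key*, and give everything else the type *const*. Then (T) holds. The session of New has no parameters, and that of Unwrap has only $m$, so (S) holds with *key* < *handle*. Key values are stored under a name of the current session and attributes are constants, which gives (C). The critical section of Set mentions only the data $h$ and $x$, which gives (L).

## 4 Single-site set rewriting

Fix a countably infinite set of *atoms*. A *fact* is a ground term over function symbols and atoms. Its *support* is the set of its atoms. A *configuration* is a finite set of facts.

**Definition 2 (Rules).** A *rule* consists of a guard and an update, written with variables that range over atoms. The guard is a finite conjunction of facts, negated facts and disequalities between variables. The update deletes finitely many facts and then adds finitely many, and is not empty. A rule is *single-site* if all facts in its update contain the same variables.

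An *instance* of a rule assigns atoms to its variables, respecting the disequalities. The common support of the updated facts is its *site*. A *system* is a finite set of rules. A run starts from the empty configuration and applies instances whose guards hold. *Reachability* asks whether some run produces a given fact without atoms.

**Theorem 1.** *Reachability for single-site systems is 3EXPTIME-complete. For every fixed bound $k\ge3$ on the number of variables per rule, it is 2EXPTIME-complete.*

We describe the algorithm here. The lemmas and the lower bounds are proved in Appendix A.

**Moves.** For a finite set $A$ of atoms, $S|_A$ is the set of facts of $S$ with support in $A$. Let $\mathrm{Conf}(A)$ be the set of configurations over $A$ made of instances of facts of the system. It is finite.

Consider an instance with site $A$. Its *inner guard* consists of its literals with support in $A$, and its *outer guard* of the others. Its *move* is the triple of site, inner guard and update. A move is a partial function on configurations: it performs the update if the inner guard holds. A move is *ready* in $S$ if the outer guard of some instance with that move holds in $S$. So a step of a run is the application of a ready move.

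A move with site in $A$ reads and writes only facts over $A$. A move whose site is not contained in $A$ changes no fact over $A$. For a set $\Gamma$ of moves, $\Gamma|_A$ denotes those with site in $A$.

**Definition 3 (Phases and lives).** A *phase* on $A$ is a pair $(\Gamma,C)$. Here $\Gamma$ is a set of moves with sites in $A$, and $C$ is a strongly connected component of the graph that $\Gamma$ defines on $\mathrm{Conf}(A)$.

A *life* on $A$ is a finite sequence of phases starting with $(\emptyset,\{\emptyset\})$. The phase after $(\Gamma,C)$ arises in one of two ways:

- *acquiring* a move $\gamma\notin\Gamma$ gives $(\Gamma\cup\{\gamma\},C')$ with $C\subseteq C'$;
- *advancing* gives $(\Gamma,C')$, where $C'\ne C$ and some move of $\Gamma$ leads from $C$ to $C'$.

For example, a handle that alternates between two attribute values stays in a single phase, once both changes have been acquired.

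**Lemma 1.** *Let $A\subseteq B$. If $(\Gamma,C)$ is a phase on $B$, then $(\Gamma|_A,C|_A)$ is a phase on $A$. Restricting the phases of a life $\mu$ on $B$, and deleting consecutive repetitions, gives a life $\mu|_A$ on $A$.*

The next definition describes the lives of a site after which a given move can be ready.

**Definition 4.** Let $J$ be the least set of pairs closed under the following rule. Take an instance $r$ with move $\gamma$ and site $A$, and let $B$ be the set of all its atoms. Let $\mu$ be a life on $B$ such that:

1. some configuration in the last component of $\mu$ satisfies the outer guard of $r$;
2. whenever $\mu$ acquires, after a prefix $\mu'$, a move $\gamma'$ with site $A'\not\subseteq A$, we have $(\gamma',\mu'|_{A'})\in J$.

Then $(\gamma,\mu|_A)\in J$.

An *$A$-run* is a sequence of configurations starting from $\emptyset$. Each of its steps either applies an instance whose site is not contained in $A$, or changes the facts over $A$ arbitrarily. Its *history* is the word of its restrictions to $A$.

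**Lemma 2 (Completeness).** *If $\gamma$ is ready in a reachable configuration, then $(\gamma,\lambda)\in J$ for some $\lambda$.*

**Lemma 3 (Soundness).** *Let $(\gamma,\lambda)\in J$, let $A$ be the site of $\gamma$, and let $C_0,\dots,C_n$ be the components of $\lambda$. Then some $A$-run with history in $C_0^*\cdots C_n^*$ ends in a configuration where $\gamma$ is ready.*

*Proof of the upper bounds in Theorem 1.* Add a new variable $z$ as an extra argument to every fact of every rule. This gives one independent copy of the system for each value of $z$. Add a rule with guard $\mathsf{goal}(z)$ that adds a new fact $\mathsf{done}$, and let $\gamma_0$ be its move.

Now $\mathsf{done}$ is the only fact without atoms, and no guard reads it. Apart from this fact, an $\emptyset$-run is therefore a run. By Lemmas 2 and 3, the goal is reachable if and only if $(\gamma_0,\lambda)\in J$ for some $\lambda$.

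Let the system have size $s$ and at most $k$ variables per rule. By symmetry, $J$ can be computed inside one fixed set of $k$ atoms. Over that set there are at most $M=s(k+1)^k$ facts, at most $M$ moves, and at most $N=2^M$ configurations. A life has at most $M$ acquisitions and fewer than $N$ consecutive advances. So there are at most $(M+N+1)^{(M+1)N}$ lives on each subset.

The fixed point is computed in time polynomial in this number. The number is triply exponential in $s$, and doubly exponential for fixed $k$. ∎

## 5 Security properties

We use a fragment of the trace logic of [KK14].

**Definition 5 (Attack formula).** An *attack formula* has the form

$$\varphi=\exists\bar x\;\exists i_1<\dots<i_m.\ \bigwedge_{j=1}^m F_j@i_j\ \wedge\ \bigwedge_l\neg\exists\bar y,i.\,\big(G_l@i\wedge i<i_{c(l)}\big).$$

Each $F_j$ is an event or $\mathsf K(t)$, each $G_l$ is an event, and $1\le c(l)\le m$. The variables $\bar x$ are those of the $F_j$. Terms are as in processes and contain no fresh names.

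An *attack* is an execution whose trace satisfies $\varphi$. The pair $(P,\varphi)$ is *local* if $P$ is local and its typing extends to $\varphi$ so that (T) holds with the terms and events of the $F_j$ included.

**Example 3.**

- *Secrecy* fails if $\mathsf{NewKey}(h,k,a)$ is followed by $\mathsf K(k)$.
- *Correspondence* fails if $\mathsf{Accept}(x)$ occurs with no earlier $\mathsf{Send}(x,y)$.
- A *replay* consists of two occurrences of $\mathsf{Accept}(x)$.

Excluding the last two gives injective correspondence in the form used in [KK14].

## 6 A translation from local protocols into single-site systems

**Theorem 2.** *Given a local pair $(P,\varphi)$ with its typing, it is decidable in elementary time whether $P$ has an attack satisfying $\varphi$.*

### 6.1 Well-typed attacks

An *attacker name* is a name that is not generated by the protocol and does not occur in $P$ or $\varphi$. An attack is *well typed* if its attacker names can be given types, possibly compound, so that each variable of $P$ and each variable in $\bar x$ only receives constructor terms of its own type.

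The *closure* of an instance $s$ of a session is the least set that contains $s$ and is closed under the following operation. For each session instance in the set, look at the values that its parameters take during the whole execution. Add the attacker names in those values, and the session instances that generated names in them. The *width* of an execution is the largest size of a closure.

**Lemma 4.** *If a local pair has an attack, then it has a well-typed attack of width at most $d=(e+1)^b$. Here $b$ is the number of base types, and $e$ bounds the total size of the types of the parameters of a session.*

Width does not limit the number of sessions or the length of key chains. In Example 1, the closure of an unwrapping session contains only that session and the origin of its key.

### 6.2 Definition of the translation

**Abstract messages.** We label the names of a session by a tuple of atoms that lists its closure. This resembles the treatment of names in ProVerif [Bla01], except that the label also guesses future inputs, like a prophecy variable [AL91].

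Let $\mathcal T$ be the finite set of types of subterms of $P$ and of the $F_j$, closed under subterms. The *abstract names* are:

- the public names of $P$ and of the $F_j$;
- $n[\,]$, for a global name $n$;
- $n[h]$, for another bound name $n$ and a $d$-tuple $h$ of atoms;
- $\mathsf{att}_\tau[u]$, for $\tau\in\mathcal T$ and an atom $u$.

They have the evident types and are indivisible for matching and deduction. An *abstract message* is a constructor term over abstract names whose type is in $\mathcal T$.

Fix a type-preserving assignment $\xi$ of abstract messages to $\bar x$. Up to renaming atoms there are finitely many choices. From now on the atoms in $\xi$ are treated as *constants*: they may still occur in labels, but they do not count towards supports.

**Facts.** The system $R_\xi$ uses $\mathsf K(t)$ for knowledge, $\mathsf{Locked}(t)$ for locks, $\mathsf{Used}(p,h)$ for started sessions, and $\mathsf{Stage}_0,\dots,\mathsf{Stage}_m$ for progress in $\varphi$. The store is represented by facts $\mathsf{Val}(t,v)$, which exist only when

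$$\operatorname{supp}v\subseteq\operatorname{supp}t.\tag{1}$$

For each $t$ there are finitely many such $v$.

A thread is a fact $\mathsf T(p,\theta,h)$. Here $p$ is a position. The partial, type-preserving map $\theta$ sends variables and bound names to abstract messages, and is defined on those free at $p$. If $p$ is anonymous, $h$ is a dummy symbol $-$. Otherwise $h$ is the empty tuple in the set-up, a $d$-tuple in a session, or the locked message in a critical section, and we require

$$\operatorname{supp}\theta\subseteq\operatorname{supp}h.\tag{2}$$

**Rules.** There are three groups of auxiliary rules.

- A start rule, guarded by $\neg\mathsf{Init}$, adds $\mathsf{Init}$, $\mathsf{Stage}_0$ and the thread at the root.
- Deduction rules add $\mathsf K(t)$ for public and attacker names, and perform compositions and decompositions among abstract messages.
- If $F_{j+1}=\mathsf K(t)$, a rule guarded by $\mathsf{Stage}_j$ and $\mathsf K(t\xi)$ replaces $\mathsf{Stage}_j$ by $\mathsf{Stage}_{j+1}$.

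The table gives the rules for a thread $\mathsf T(p,\theta,h)$. Each rule also has this thread in its guard. Its main update deletes the thread, unless $p$ is anonymous or a replication.

We write $\mathsf T_i$ for $\mathsf T(p{\cdot}i,\theta,h)$. The map $\theta'$ extends $\theta$ to the newly bound variables, and $\theta^-$ restricts $\theta$ to what is free at $p$. An event is *allowed at $j$* if it is not an instance of any $G_l\xi$ with $c(l)>j$.

| Construct at $p$ | Further condition | Main update | Side update |
|---|---|---|---|
| parallel | | add $\mathsf T_1,\mathsf T_2$ | |
| replication | | add $\mathsf T(p{\cdot}1,\theta,-)$ | |
| if $M=N$ | | add $\mathsf T_1$ if $M\theta=N\theta$, else $\mathsf T_2$ | |
| in$(N)$ | $\mathsf K(N\theta')$ | add $\mathsf T(p{\cdot}1,\theta',h)$ | |
| lookup | all $\mathsf{Val}(M_i\theta,x_i\theta')$ | add $\mathsf T(p{\cdot}1,\theta',h)$ | |
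| lookup, for each $i$ | no $\mathsf{Val}(M_i\theta,\cdot)$ | add $\mathsf T_2$ | |
| $\nu n$, a head | $\neg\mathsf{Used}(p,h')$ | add $\mathsf{Used}(p,h')$ and $\mathsf T(p{\cdot}1,\theta^-[n\mapsto n[h']],h')$ | |
| other $\nu n$ | | add $\mathsf T(p{\cdot}1,\theta[n\mapsto n[h]],h)$ | |
| lock $M$ | $\neg\mathsf{Locked}(M\theta)$ | add $\mathsf{Locked}(M\theta)$ and $\mathsf T(p{\cdot}1,\theta^-,M\theta)$ | |
| unlock | | delete $\mathsf{Locked}(h)$ | |
| out$(N)$ | | add $\mathsf T_1$ | add $\mathsf K(N\theta)$ |
| insert $M,N$ | | add $\mathsf T_1$ | delete all $\mathsf{Val}(M\theta,\cdot)$, add $\mathsf{Val}(M\theta,N\theta)$ |
| delete $M$ | | add $\mathsf T_1$ | delete all $\mathsf{Val}(M\theta,\cdot)$ |
| event $F$ | $\mathsf{Stage}_j$; $F\theta$ allowed at $j$ | add $\mathsf T_1$ | |
| event $F$ | $\mathsf{Stage}_j$; $F\theta=F_{j+1}\xi$, allowed at $j+1$ | add $\mathsf T_1$ | replace $\mathsf{Stage}_j$ by $\mathsf{Stage}_{j+1}$ |

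For out, insert and delete we include a second rule. It has the same main update and no side update, and its guard also requires that the side update would change nothing.

These ground rules are closed under permutations of atoms and form finitely many orbits. Each orbit is the set of instances of one rule with pairwise distinct variables. So $R_\xi$ is a finite system, computable in elementary time.

### 6.3 Correctness of the translation

**Lemma 5.** *Let $P$ be a protocol satisfying (C) and (L). If $P$ has a well-typed attack of width at most $d$, then some $R_\xi$ reaches $\mathsf{Stage}_m$. If some $R_\xi$ reaches $\mathsf{Stage}_m$, then $P$ has an attack.*

By (1) and (2), the facts of a main update have a common support $A$, and those of a side update have a common support $A'\subseteq A$. The instance is single-site unless $A'\subsetneq A$. In that case we call it *two-site*.

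Every two-site instance $r$ of $R_\xi$ has an *echo*. This is a single-site instance, using only atoms of $r$, whose update is the main update of $r$. Its guard holds whenever the guard of $r$ held and only the side update has been performed. For out, insert and delete, the echo is the second rule above. For an event, it is the first event rule at stage $j+1$.

**Lemma 6.** *Let every instance of a system $R$ be single-site, or two-site with an echo. Let $R'$ be obtained by erasing the main update of each two-site instance. Then $R'$ is single-site, and $R$ and $R'$ reach the same facts without atoms.*

Lemmas 4–6 are proved in Appendix B.

*Proof of Theorem 2.* By Lemmas 4 and 5, an attack exists if and only if some $R_\xi$ reaches $\mathsf{Stage}_m$. By Lemma 6, this holds if and only if some $R'_\xi$ does. Theorem 1 decides this for each of the finitely many $\xi$. ∎

**Remark.** For protocols satisfying only (C) and (L), the procedure can be run with any $d$. It terminates, reports only real attacks, and finds one whenever a well-typed attack of width at most $d$ exists.

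### 6.4 Necessity of the conditions

**Theorem 3.** *For each of (T), (S), (C) and (L), secrecy is undecidable for the protocols that satisfy the other three.*

The cases (T) and (S) are classical in substance; see [DLMS04]. The case (C) uses Lamport's splitter [Lam87], which Abdulla et al. [AAN+26] also use for register machines.

*Proof.* We reduce from halting of two-counter machines. Let $k,s$ be global names, with $s$ marked as secret by an event, and let $0$ be public. For a public tag $q$, write $q[\bar t\,]$ for $\mathsf{senc}(\langle q,\bar t\,\rangle,k)$. The key $k$ is never deducible, so these terms cannot be forged.

The set-up outputs $q_0[0,0]$. Instructions on the first counter, and halting, become the following processes. The second counter is symmetric.

```
increment   !in(<q[x,y], next[x,x']>); out(q'[x',y])
decrement   !in(<q[x,y], next[x',x]>); out(q'[x',y])
zero test   !in(q[0,y]); out(q'[0,y])
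halt        !in(halt[x,y]); out(s)
```

Suppose another process issues terms $\mathsf{next}[x,y]$ so that each $y$ has at most one predecessor $x$, the name $0$ has none, and arbitrarily long chains from $0$ can be produced. Then every counter value that arises has a unique distance from $0$. Hence $s$ leaks exactly when the machine halts.

Let `Gen` be `!νn; out(<n,node[n]>)`. We give one such process for each condition.

```
(T)  !in(x); out(next[x,hash(x)])

(S)  !in(x); νy; out(<y,next[x,y]>)

(L)  Gen | !(in(<x,node[y]>); lock y;
             lookup y as z in unlock y
             else (insert y,'used'; out(next[x,y]); unlock y))

(C)  Gen | !(in(<x,node[y]>); νt; insert <'a',y>,t;
             lookup <'b',y> as z in 0
             else (insert <'b',y>,'closed'; out(tried[t,x,y])))
         | !(in(tried[v,x,y]); lookup <'a',y> as w in
             if v=w then out(next[x,y]))
```

Give counter values the type *node*, and give $t,v,w$ a type *ticket* above all other base types. Each protocol then satisfies the three conditions other than the one indicated.

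Only uniqueness of predecessors in case (C) needs an argument. Suppose two tickets $t_1,t_2$ pass the last test for the same $y$, with $t_1$ written first. The ticket $t_2$ was written while `<'b',y>` was undefined. The certificate of $t_1$ was issued after that cell was defined. So $t_1$, which is written only once, was overwritten before it could be checked. This is a contradiction. ∎

## 7 Case studies

### 7.1 PKCS#11

**Corollary 1.** *Given a policy as in Example 1 and an attribute valuation $a$, it is decidable whether all keys generated with attributes $a$ remain secret, with no bound on keys, handles or commands.*

*Proof.* Apply Theorem 2 to Examples 2 and 3. ∎

The token stays local if the locks are removed, or if `read` is split into successive lookups. So the same procedure decides whether a non-atomic implementation has a race attack of the kind described in [KK14]. It also stays local if we add public-key commands using $\mathsf{aenc}(k',\mathsf{pk}(k))$. Iterated key derivation is not covered.

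### 7.2 Access control

In the model of Harrison, Ruzzo and Ullman [HRU76], commands update a matrix of rights. A command is *mono-operational* if it performs one operation: entering or deleting a right, or creating or destroying a subject or object. Safety asks whether a given right can be entered into a cell that lacks it.

Safety is decidable for mono-operational commands that test only for the presence of rights [HRU76, TL13]. Li [Li05] lists the extension to absence tests as an open question. We assume that tests concern existing entities and that the names of destroyed entities are not reused.

**Corollary 2.** *Safety is decidable for mono-operational protection systems with tests for the presence and absence of rights.*

*Proof.* Use facts $\mathsf{Subj}(x)$, $\mathsf{Obj}(x)$, $\mathsf{Used}(x)$, and $r(x,y)$ for each right $r$. The initial entities are constants, and a start rule installs the initial matrix before any other rule can fire. Each command gives one rule for each way of replacing parameters by constants.

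Entering or deleting a right updates one fact. Creation tests $\neg\mathsf{Used}(x)$ and adds facts about $x$ alone. Destruction deletes $\mathsf{Subj}(x)$ and $\mathsf{Obj}(x)$. The remaining rights of $x$ are invisible, because guards check existence. The goal is added by a rule that has the guard of an entering command and also tests that the right is absent. All rules are single-site, so Theorem 1 applies. ∎

## 8 Conclusion

An unbounded mutable store with locks is compatible with exact, terminating verification, provided that types and names are controlled and each update stays with the data that identify it.

The class has real limits. It excludes counters such as that of the Yubikey, nested locks, and mutual nonce exchanges that violate (S). We have not implemented the procedure, and its worst-case cost is high. A natural next step is to find out whether lives can serve as automatically generated invariants in existing provers.

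## Appendix A. Proofs of Section 4

### Proof of Lemma 1

A $\Gamma$-walk restricts to a $\Gamma|_A$-walk, possibly with repetitions. So $C|_A$ is strongly connected. Conversely, let $S\in C$. A closed $\Gamma|_A$-walk from $S|_A$ can be performed from $S$, and it leaves the other facts unchanged. It therefore lifts to a closed walk, which stays in $C$. So $C|_A$ is a whole component.

Acquiring a move with site in $A$ restricts to an acquisition. Advancing by such a move restricts to an advance or a repetition. For any other move, $\Gamma|_A$ is unchanged and the two restricted components intersect, so they are equal. ∎

### Proof of Lemma 2

Take a run $S_0,S_1,\dots$, and let $\Gamma_t$ be the set of moves used in its first $t$ steps. Consider the sequence

$$(\Gamma_0,S_0),\ (\Gamma_1,S_0),\ (\Gamma_1,S_1),\ \dots,\ (\Gamma_t,S_t).$$

For a finite set $B$, replace each pair $(\Gamma,S)$ by the phase consisting of $\Gamma|_B$ and the component of $S|_B$. Delete repetitions and call the result $\lambda_B(t)$. It is a life when $B$ contains all atoms of the run. By Lemma 1 it is a life for every $B$, and $\lambda_B(t)|_A=\lambda_A(t)$ for $A\subseteq B$.

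We show by induction on $t$ that $(\gamma,\lambda_A(t))\in J$ whenever $\gamma$ has site $A$ and is ready in $S_t$. Take an instance witnessing readiness, let $B$ be its set of atoms, and put $\mu=\lambda_B(t)$.

Condition 1 of Definition 4 is witnessed by $S_t|_B$. An acquisition of $\gamma'$ in $\mu$ comes from the first use of $\gamma'$, in a step from some $S_{t'}$ with $t'<t$. Then $\gamma'$ is ready in $S_{t'}$, and the preceding prefix of $\mu$ is $\lambda_B(t')$. The induction hypothesis gives condition 2. ∎

### Proof of Lemma 3

We use induction on the derivation. Let $r,A,B,\mu$ be as in Definition 4, and let $(\Gamma_i,D_i)$ be the phases of $\mu$. Let $\gamma_1,\dots,\gamma_q$ be the moves acquired in $\mu$ whose sites $A_1,\dots,A_q$ are not contained in $A$. Suppose $\gamma_j$ is acquired just after phase $i_j$.

*Helpers.* By induction there is an $A_j$-run $\rho_j$ after which $\gamma_j$ is ready. Its history satisfies

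$$w_j\in(D_0|_{A_j})^*\cdots(D_{i_j}|_{A_j})^*.$$

Let $X_j$ be the set of atoms outside $A_j$ that occur in the instances used by $\rho_j$ or in the instance witnessing readiness. Rename these atoms so that the $X_j$ are disjoint from one another and from $B$. Choose $\ell\ge1$ at least as large as every $|w_j|$.

*The walk.* Build a walk $v$ in $\mathrm{Conf}(B)$ that starts at $\emptyset$ and follows $\mu$. In phase $i$ it stays in $D_i$, uses moves of $\Gamma_i$, and makes $\ell$ tours through all of $D_i$. An acquisition needs no step. For an advance, the walk goes to the source of the advancing move and applies it. The walk ends at a configuration that satisfies the outer guard of $r$.

Choose the $s$-th letter of each factor of $w_j$ in the $s$-th tour of the corresponding phase. This gives weakly increasing positions of $v$ whose restrictions to $A_j$ spell $w_j$. They all come before the first use of $\gamma_j$.

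*Interleaving.* For each $j$, insert every rule step of $\rho_j$ into $v$, in order, at the position chosen for the configuration from which that step starts.

Such a step writes only facts over $A_j\cup X_j$ that contain an atom of $X_j$. Neither $v$ nor another helper writes these facts, so they have the same values as in $\rho_j$. The facts over $A_j$ also have the same values, by the choice of position. The step reads nothing else, so it is enabled.

Once all steps of $\rho_j$ have been inserted, the outer guard of an instance of $\gamma_j$ holds. Each of its literals contains an atom of $X_j$, and those facts never change again. So $\gamma_j$ stays ready, and every use of it in $v$ is a genuine rule step.

The remaining steps of $v$ change only facts over $A$. The interleaving is therefore an $A$-run. Its history is $v|_A$ with some letters repeated, so it has the form required for $\mu|_A$. At its end the outer guard of $r$ holds. ∎

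### Lower bounds in Theorem 1

Alternating space $2^{\mathrm{poly}}$ is 2EXPTIME, and alternating space $2^{2^{\mathrm{poly}}}$ is 3EXPTIME [CKS81]. Take an alternating machine with binary branching, and an input. Encode configurations as words of length $L$, where $L=2^n$ or $L=2^{2^n}$ and $n$ is polynomial in the input size.

Finite automata of polynomial size recognize the initial, accepting, existential and universal configurations. Reading two words in lockstep, they also recognize the two successor relations.

*Counters.* A tuple $\bar u$ of atoms can run a finite program with a private counter that counts $L$ steps. For $L=2^n$, use $n$ facts about $\bar u$ as bits.

For $L=2^{2^n}$, give all facts except the goal two further arguments $z_0\ne z_1$, the same throughout each rule. The bits are facts $\mathsf{Bit}(z_0,z_1,\bar u,b_1,\dots,b_n)$ with $b_i\in\{z_0,z_1\}$. The current address is held in $n$ facts $\mathsf{Addr}_i(z_0,z_1,\bar u,b_i)$. Updates of the address and the control state involve exactly the variables $z_0,z_1,\bar u$. A guard can read the addressed bit. To write it, one rule updates that single fact, and a second rule advances the control state once it sees the intended value. So polynomially many single-site rules implement the counter.

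*Writers.* Each atom $u$ runs once a program that displays $L$ freely chosen letters in turn. The $i$-th display consists of the letter and $i\bmod2$.

*Observers.* For each automaton, each atom or pair of atoms runs an observer. It performs $L$ reads. The $i$-th read requires all observed displays to have parity $i\bmod 2$, and feeds their letters to the automaton. If the automaton accepts, the observer adds the corresponding fact: $\mathsf{Initial}(u)$, $\mathsf{Acc}(u)$, $\mathsf{Ex}(u)$, $\mathsf{Un}(u)$, $\mathsf{Succ}_1(u,v)$ or $\mathsf{Succ}_2(u,v)$.

Successive reads have different parities, so they see strictly later displays. A writer has only $L$ displays. An observer that finishes has therefore read exactly the words of its writers.

*Acceptance.* Rules add $\mathsf{Win}(u)$ from any of the following:

- $\mathsf{Acc}(u)$;
- $\mathsf{Ex}(u)$, $\mathsf{Succ}_i(u,v)$ and $\mathsf{Win}(v)$, for $i=1$ or $i=2$;
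- $\mathsf{Un}(u)$, $\mathsf{Succ}_1(u,v)$, $\mathsf{Succ}_2(u,w)$, $\mathsf{Win}(v)$ and $\mathsf{Win}(w)$.

The goal follows from $\mathsf{Initial}(u)$ and $\mathsf{Win}(u)$. If it is reached, the machine accepts. Conversely, given an accepting tree, take one atom per node and run the writers and observers in lockstep. For $L=2^n$, each rule has at most three variables. ∎

## Appendix B. Proofs of Section 6

### Proof of Lemma 4

Write the attack symbolically. Use a new variable for each binding, and replace bound names by the generated names. Both inherit their types. Treat the steps witnessing atoms $\mathsf K(t)$ of $\varphi$ as inputs of $t$. Let $\theta$ give the actual values of all variables, including $\bar x$.

**A typed solution.** Consider the equations given by the successful tests, and by all pairs of these symbolic critical terms that are equal under $\theta$. By (T), the two sides of each equation have the same type. Let $\sigma$ be their idempotent most general unifier, so that $\theta=\sigma\theta$.

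Let $E$ be the set of message subterms of the symbolic execution and of the $F_j$. Let $U$ be the set of subterms of $E\sigma$. Induction along the usual unification algorithm shows that $\sigma$ preserves types. It also shows that each non-variable member of $U$ is $t\sigma$ for a non-variable $t\in E$. Consequently:

$$\text{if } s,t\in U \text{ are neither variables nor pairs and } s\theta=t\theta,\text{ then } s=t.\tag{3}$$

Let $\alpha$ map the remaining variables to distinct unused public names, each given the type of its variable. Put $\theta'=\sigma\alpha$.

Every equality under $\theta'$ also holds under $\theta$, as one sees by replacing each $z\alpha$ with $z\theta$. For critical terms and successful tests, the converse holds by construction. So under $\theta'$ the tests take the same branches, the locks behave in the same way, and each lookup finds the same last insert or delete and returns the right value. The required events occur. A forbidden event under $\theta'$ would give one under $\theta$, by the same replacement.

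**Deducibility.** It remains to check the inputs. For a point $i$ of the execution, define:

- $O_i$, the set of terms $o\sigma$ for outputs $o$ before $i$;
- $D_i$, the terms deducible from $O_i$ when variables count as public names;
- $H_i$, the subterms of $O_i$ that lie in $D_i$ and are neither variables nor pairs;
- $W_i$, the least set of messages that contains $H_i\theta$ and all non-generated names, and is closed under those applications of function symbols whose result is already normal.

*(a) If $t\in U$ and $t\theta\in W_i$, then $t\in D_i$, and each variable $z$ of $t$ occurs in $O_i$ or has $z\theta\in W_i$.*

We use induction on $t$. The claim is clear for variables and non-generated names. Otherwise there are two cases. If $t\theta=g\theta$ with $g\in H_i$, then $t=g$ by (3). If $t\theta$ is built from members of $W_i$, apply the induction hypothesis to the arguments of $t$.

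*(b) If $z\theta\in W_i$ for every variable $z$ of $O_i$, then $W_i$ contains every message deducible from $O_i\theta$.*

Every subterm $t$ of $O_i$ that lies in $D_i$ has $t\theta\in W_i$. For variables this is the hypothesis, for pairs it follows by induction, and otherwise it holds by definition. In particular $O_i\theta\subseteq W_i$.

It now suffices to show that $W_i$ is closed under decomposition. This is clear for a message built from members of $W_i$. Otherwise the message is $g\theta$, where $g\in H_i$ is $\mathsf{senc}(t_1,t_2)$, $\mathsf{aenc}(t_1,\mathsf{pk}(t_2))$ or $\mathsf{sign}(t_1,t_2)$. In the first two cases the decomposition uses $t_2\theta\in W_i$, so $t_2\in D_i$ by (a). In all cases $t_1\in D_i$, and hence $t_1\theta\in W_i$.

*(c) The hypothesis of (b) holds for every $i$.*

We use induction on $i$. The unifier identifies each lookup variable with a term stored earlier. So each variable $z$ of $O_i$ occurs in $u\sigma$ for an input $u$ at some point $j<i$. By induction and (b), $u\theta\in W_j$. By (a) and induction, $z\theta\in W_j\subseteq W_i$.

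By (a)–(c), every input $u$ at a point $i$ has $u\sigma\in D_i$. So $u\theta'$ is deducible from $O_i\alpha$, and $\theta'$ gives a well-typed attack.

**Width.** In this attack, the parameters of a session instance contain at most $e$ names. By (S), each generated name among them has a type below the types of the session's own names. A chain of dependencies thus has at most $b$ session instances, possibly followed by an attacker name. A closure has at most $1+e+\dots+e^b\le(e+1)^b$ elements. ∎

### Proof of Lemma 5

**From attacks to runs.** Give each session instance and each attacker name its own atom. Label a session instance by a tuple that starts with its own atom and lists its closure, padded by repetition. This maps names injectively to abstract names. Let $\xi$ be the image of the values of $\bar x$.

We check (1) and (2) along the execution. In the set-up all supports are empty. In a session, (2) holds by the definition of closure.

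For an insert, (C) gives two cases. If the data of the value occur in the key, (1) is immediate. Otherwise the key contains a name $n[h]$ of the current session, and (1) follows from (2).

On entry to a critical section, (2) holds by (L). Inside it only lookups bind variables, and these preserve (2) because of (1). Turning the atoms of $\xi$ into constants preserves all these inclusions.

Now simulate each step by its row of the table. Before an input or a required $\mathsf K$-step, derive the needed knowledge by the subterm property. Advance the stage at the witnesses $i_1,\dots,i_m$. The negative conjuncts of $\varphi$ say exactly that every event is allowed at the stage that follows it.

It remains to see that deleting a thread fact never disables another process. Distinct non-anonymous processes have distinct facts. In the set-up and in sessions they differ in position or label. In critical sections they hold different locks, since only the holder can unlock. So the run reaches $\mathsf{Stage}_m$.

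**From runs to attacks.** Take a run of length $n$ that reaches $\mathsf{Stage}_m$. Interpret abstract names as distinct names, with attacker names public. We build an execution with the following invariant after $t$ rule steps:

- its store and locks are given by the $\mathsf{Val}$ and $\mathsf{Locked}$ facts;
- the argument of every $\mathsf K$ fact is deducible;
- it has one process for each non-anonymous thread fact, and at least $2^{n-t}$ copies for each anonymous one.

Deduction rules need no action. A stage rule for $\mathsf K(t)$ is simulated by an attacker step. A replication is unfolded as often as needed. Any other step of a non-anonymous thread is performed by its process. At the head of a session or critical section, one copy performs the step.

For the remaining anonymous steps, half of the copies perform the step consecutively. This is possible because repeating an input, test or lookup gives the same outcome, and repeating an output, insert or delete changes neither knowledge nor store. If an event advances the stage, its first repetition is the witness. All its repetitions are allowed at the new stage.

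The second rule for out, insert or delete is simulated by the construct itself. Its guard ensures that the invariant is preserved.

Finally, each name $n[h]$ is generated at most once. Indeed, $\mathsf{Used}$ lets the session start only once with label $h$, and its threads are consumed as they advance. The name does not occur earlier in any environment, cell or $\mathsf K$ fact, because only a $\nu$ rule can introduce it there. So the execution is valid, and its trace satisfies $\varphi$. ∎

### Proof of Lemma 6

A two-site step of $R$ is simulated in $R'$ by its side update followed by its echo. For the converse we first prove a copying property.

**Copying.** *Suppose a run of $R$ reaches $S$. Let $u$ be an atom, let $u'\ne u$ be an atom not used in the run, and let $\pi$ swap $u$ and $u'$. Then $R$ reaches $S\cup\pi S$.*

We use induction on the run. Let the next step apply $r$ to $S$ and give $S'$. The instance $r$ does not mention $u'$, so it can also be applied to $S\cup\pi S$. After doing so, there are three cases.

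1. *No updated fact contains $u$.* The result is already $S'\cup\pi S'$.
2. *Every updated fact contains $u$.* The facts without $u$ still form $\pi S$. So $\pi r$ is enabled, and applying it gives $S'\cup\pi S'$.
3. *The instance is two-site, and $u$ lies only in its main site.* The facts without $u$ form $\pi S''$, where $S''$ is $S$ after the side update. The echo of $r$ is enabled in $S''$. Its image under $\pi$ is therefore enabled, and applying it gives $S'\cup\pi S'$.

**Removing shortened steps.** Consider a run that uses instances of $R$ and of $R'$. Take its first step that performs only the side update of a two-site instance $r$, with sites $A'\subsetneq A$. The preceding steps form a run of $R$ that reaches some $S$.

Choose $u\in A\setminus A'$ and an atom $u'$ unused in the whole run. By copying, $R$ reaches $S\cup\pi S$. Now apply the full instance $\pi r$. Its side update is that of $r$, and its main update changes only facts containing $u'$. On facts without $u'$, the result is the same as after the shortened step. So the remaining steps can follow unchanged.

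Repeating this removes all shortened steps. The resulting run of $R$ ends with the same facts without atoms. ∎
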